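# Can a Network Simulate Its Own Counterfactuals?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment on a network reveals one trajectory, so estimates of other trajectories have no ground truth to be checked against. We show that an adaptive experiment can produce this ground truth. We study additive nonlinear dynamics with Gaussian noise on an arbitrary unobserved network of bounded norm, when only a fraction of the $N$ units may be treated in each period. Our design steers each unit through a treatment dose, so that one signed combination of periods reproduces a counterfactual period for the whole population. With nonparametric, unit-specific responses and arbitrary bounded time trends, it recovers the potential outcomes over any fixed horizon, with a finite-sample error certificate. The duration is independent of $N$ for mean-square accuracy, and of optimal order $\log N$ for accuracy at every unit. With finite-dimensional responses, bounded row sums and no trends, $O(H\log^2(NH))$ periods yield a draw of the entire $H$-period counterfactual panel that is accurate in total variation, with no mixing assumption. Adaptivity and graded doses are both necessary in general: without either one, $N^{1-\eta}$ periods do not suffice to determine even the sign of the total treatment effect, for any $\eta>0$.

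## 1. Introduction

Consider a city that wants to know the effect of giving every resident a transit discount, but can fund it for only one resident in ten each week. Travel habits spread among friends and coworkers. A small program may fade out while a universal one tips the city into a new regime. An analyst can fit a model and forecast the universal program, but how could anyone check the forecast?

Let $Y_t(\mathbf x)\in\mathbb R^N$ be the potential outcomes at time $t$ under a treatment allocation $\mathbf x$. The counterfactual evolution and the total treatment effect are

$$
\mathrm{CFE}_t(\mathbf x)=\frac1N\sum_{i=1}^N Y^i_t(\mathbf x),\qquad \mathrm{TTE}_t=\mathrm{CFE}_t(\mathbf 1)-\mathrm{CFE}_t(\mathbf 0).
$$

Shirani et al. (2025) asked whether estimates of these quantities can be validated under general network interference. They proposed to fit aggregate dynamics on resampled subpopulations and to score the fit on held-out periods. Their consistency theory concerns Gaussian interference matrices and affine responses, and their evidence for the validation step comes from simulations. Since held-out periods belong to the observed trajectory, it remained open whether an experiment can certify a forecast about a regime that it never visits.

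Our answer rests on one observation. Interference in their model is a sum over senders. Suppose that a single set of signed weights on the observed periods reproduces, for each sender, the message that it would send in the counterfactual. Then the same weights, applied to the next outcomes, give the next counterfactual outcomes, whatever the network is. With far fewer periods than units, such weights generally do not exist. We therefore draw the weights at random and choose the treatments so that the data fit them. This splits into $N$ separate control problems, which the experiment solves in parallel.

This work makes three contributions. First, we construct ground truth for every unit without estimating the network or the response functions (Theorem 5.1). Its computable error bound validates any number of candidate estimators at once. Second, we construct a network bootstrap whose draws are, up to a small error in total variation, independent replications of the counterfactual system (Theorem 5.3). It gives prediction intervals for arbitrary statistics and root-$N$ estimates of the TTE. Third, we prove that both features of our design are needed (Theorem 6.1). On one family of networks, an adaptive design estimates the TTE at nearly the root-$N$ rate in $O(\log^2N\log\log N)$ periods, while every design that ignores outcomes fails to find its sign in $N^{1-\eta}$ periods.

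Section 2 discusses earlier work, and Section 3 states the model. Section 4 develops the design, which Section 5 applies to validation. Section 6 gives the impossibility result. Proofs appear in the appendices.

## 2. Related Literature

Causal message passing (Shirani and Bayati, 2024; Shirani et al., 2025) learns a recursion for the distribution of outcomes. Shirani and Bayati (2025) study when such recursions exist and identify strong time trends as an obstacle. Tan et al. (2026) compare the method with a network-aware estimator on field data. We keep the additive unit-level specification of this literature, but need neither a random network nor an aggregate recursion.

Other methods for unknown networks assume that outcomes are linear (Yu et al., 2022) or of low polynomial degree (Cortez et al., 2022) in the treatments. Nonlinear propagation over time does not preserve either property. Loomba and Eckles (2026) derive signed weights for a prespecified Fourier subspace. With a known network, Agarwal et al. (2022) estimate unit-level counterfactuals under a factor model, and Kandiros et al. (2026) develop a minimax theory. Adaptive designs for unknown networks have been studied for reward maximization (Gleich et al., 2026; Wang et al., 2026). We know of no earlier result that recovers or samples unit-level trajectories on an arbitrary unknown network from polylogarithmically many periods.

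Several of our ideas have antecedents. Expressing a new trajectory as a combination of observed ones underlies synthetic controls (Abadie et al., 2010) and data-driven simulation (Willems et al., 2005; Markovsky and Rapisarda, 2008). The latter requires data that span the state space, and hence at least $N$ periods. Control engineers also use a physical plant to compute matrix-vector products (Wahlberg et al., 2010). Our assignment rule is a biased coin in the spirit of Efron (1971), analyzed by the approachability argument of Blackwell (1956). The lower bound uses moment matching, as in Cai and Low (2011).

## 3. Counterfactual Validation Problem

### 3.1. Experimental Designs

In period $t$, unit $i$ receives $X^i_t=(D^i_t,W^i_t)\in[0,1]\times\{0,1\}$. The *dose* $D$ shifts the recipient's outcome and reaches other units through that outcome, as the transit discount does. The optional binary treatment $W$ may also have immediate spillovers. Either can be the treatment of interest. When it is $W$, the dose serves as an auxiliary instrument.

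A design has *budget* $q\in(0,1)$ if at most $qN$ units have $X^i_t\ne(0,0)$ in each period. We assume $N\ge1/q$. Treatments may depend on past data and on independent randomization. A design is *non-adaptive* if the whole allocation is drawn independently of the system, as in Shirani et al. (2025). It is *binary* if every dose is $0$ or $1$.

### 3.2. Potential Outcome Specification

Starting from an observed deterministic vector $Y_0$, outcomes follow

$$
Y_t=b_t+F(Y_{t-1},X_t)+\xi_t,\qquad
F^i(y,x)=\sum_{j=1}^N A^{ij}g^j(y^j,w^j)+h^i(y^i,w^i)+\tau^id^i. \tag{3.1}
$$

The potential outcomes $Y_t(\mathbf x)$ follow (3.1) with the same $Y_0$, $b_t$ and $\xi_t$, and with a fixed allocation $\mathbf x=(x_1,\dots,x_H)$ in place of $X$. This allocation need not respect the budget.

The quantities $A,g^i,h^i,\tau^i,b_t$ and the noise covariance are unknown. The experimenter knows only a constant $L\ge1$, a norm index $p\in\{2,\infty\}$, and the space $\mathcal V$ below. We write $\|z\|_2^2=N^{-1}\sum_i|z^i|^2$ and $\|z\|_\infty=\max_i|z^i|$, also for vectors whose entries lie in a Hilbert space.

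**Assumption 3.1 (Bounded network).** The induced matrix norm satisfies $\|A\|_p\le L$.

The case $p=\infty$ includes the row-normalized adjacency matrix of every graph. The case $p=2$ includes, with high probability, a Gaussian matrix with independent entries of mean $O(1/N)$ and variance $\sigma^2/N$. Since $L$ may be large, the dynamics can have tipping points.

**Assumption 3.2 (Saturating responses).** Let $\omega(y)=e^{-|y|/L}$, and let $\mathcal V$ be a closed subspace of $L^2(\omega(y)dy)$. Each of $g^i(\cdot,w)$ and $h^i(\cdot,w)$ is an absolutely continuous function $f$ with $|f|\le L$, $|f'|\le L\omega$ and $f'/\omega\in\mathcal V$.

Taking $\mathcal V$ to be the whole space gives the *nonparametric* model. A finite-dimensional $\mathcal V$ corresponds to a dictionary, for example of sigmoids or splines. We call $\mathcal V$ *monotone* if it is spanned by one nonnegative function. Each response is then an unknown affine transformation of a known nondecreasing function.

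**Assumption 3.3 (Doses, trends and noise).** We have $\tau^i\in[1/L,L]$, and the trends are arbitrary deterministic numbers with $|b^i_t|\le L$. The vectors $\xi_t$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma\succeq L^{-2}I$ and $\Sigma_{ii}\le L^2$.

The noise may therefore contain shocks common to all units.

### 3.3. An Illustrative Example

Suppose that $Y_t=Ag(Y_{t-1})+D_t+\xi_t$, with $g$ known and increasing, and that we want $Ag(z)$ for a counterfactual state $z$. Give each period a random sign $s_t$, and for a constant $\Lambda$ let each unit track the deficit

$$
\sum_{t}\big(g(z^j)-\Lambda s_tg(Y^j_t)\big).
$$

Whenever the budget permits, treat unit $j$ if the new sign agrees with the sign of its deficit. This pushes the deficit toward zero. Its neighbors may move $Y^j_t$ much more than the dose does, but their contribution was fixed before $s_t$ was drawn, so it averages out. For large $\Lambda$, all deficits stay small relative to the number of periods $n$. Then $\frac\Lambda n\sum_ts_t(Y_{t+1}-D_{t+1})$ approximates $Ag(z)$. The next section extends this argument to unknown responses.

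## 4. Balancing an Unknown Network

### 4.1. Linear Representation

Let $\pi(y)$ be the orthogonal projection of $\mathbb 1_{(-\infty,y]}$ onto $\mathcal V$. For $x=(d,w)$, define the known feature map

$$
\Phi(y,x)=\big(\pi(y),\,w\pi(y),\,w,\,d\big)\in\mathcal H:=\mathcal V^2\times\mathbb R^2.
$$

It satisfies $\|\Phi\|\le B:=\sqrt{6L}$, and we apply it to vectors coordinatewise.

**Lemma 4.1 (Representation).** We have $F(y,x)=\beta+\Theta\Phi(y,x)$, where $\|\beta\|_p\le2L^2$ and $\Theta:\mathcal H^N\to\mathbb R^N$ is linear with $\|\Theta r\|_p\le L_1\|r\|_p$ for $L_1:=8L^{5/2}$. Moreover, $F$ is Lipschitz in $y$ with respect to $\|\cdot\|_p$, with constant $\lambda:=2L^2$.

### 4.2. Steering a Single Unit

A *plan* $\alpha=(d,E,d')$, with $E\subseteq\mathbb R$ a Borel set, covers two periods. The unit first receives $(d,0)$. After its outcome $Y$ is observed, it receives $(d',\mathbb 1_E(Y))$. The *null plan* is $(0,\emptyset,0)$. For $\vartheta=(m,\sigma,\tau)\in\Xi:=\mathbb R\times[1/L,L]^2$, let

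$$
\bar K_\alpha(\vartheta)=\mathbb E\,\Phi\big(Y,(d',\mathbb 1_E(Y))\big),\quad Y\sim\mathcal N(m+\tau d,\sigma^2),
\qquad K_\alpha=\bar K_\alpha-\bar K_{\rm null}.
$$

Here $m$ collects the network input and the other terms that the dose does not affect. It is unobserved and may change in every period. The next lemma says that a unit can make progress in any direction without knowing it.

**Lemma 4.2 (Steering).** Let $\mathcal R\subset\mathcal H$ be compact and $\varepsilon'>0$. There are plans $\alpha_1,\dots,\alpha_J$ and a number $\Lambda_0\ge1$, depending only on $(L,\mathcal V,\mathcal R,\varepsilon')$, with the following property. For every $r\in\mathcal R$ and $v\in\mathcal H$, some $c\in\mathbb R^J$ satisfies

$$
\sum_l|c_l|\le\Lambda_0,\qquad
\Big\langle v,\;r-\sum_lc_lK_{\alpha_l}(\vartheta)\Big\rangle\le\varepsilon'(1+|m|)\|v\|\quad\text{for all }\vartheta\in\Xi. \tag{4.1}
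$$

If $\dim\mathcal V<\infty$, we may take $\varepsilon'=0$ after restricting to $|m|\le3L^2$. If $\mathcal V$ is monotone, the plans can be binary.

### 4.3. Steering the Population

Put $q_N=\lfloor qN\rfloor/N\in[q/2,q]$ and $\Lambda=2\Lambda_0/q_N$.

**Algorithm 1 (Probe).** The inputs are targets $r^1,\dots,r^N\in\mathcal R$ and a number of cycles $n$. Set $S_0=0\in\mathcal H^N$. For $k=1,\dots,n$:

1. For each unit $j$, let $c^j$ be the solution of (4.1) of least Euclidean norm, with $r=r^j$ and $v=S^j_{k-1}$.
2. Draw a fair sign $s_k$ and a uniform set of $\lfloor qN\rfloor$ units. A unit $j$ in this set follows plan $\alpha_l$ with probability $(s_kc^j_l)_+/\Lambda_0$. All remaining units follow the null plan.
3. Run the plans in the next two periods, $t$ and $t+1$. Record $\Phi_k=\Phi(Y_t,X_{t+1})$ and $O_k=Y_{t+1}$.
4. Set $S_k=S_{k-1}+r-\Lambda s_k\Phi_k$.

The probe respects the budget, and its *imbalance* $S_n/n=r-\frac\Lambda n\sum_ks_k\Phi_k$ is observed. Let $\Gamma=\max_{r\in\mathcal R}\|r\|+\Lambda B$.

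**Proposition 4.3 (Balance).** Under Assumptions 3.1–3.3,

$$
\|S_n/n\|_p\le4L^2\varepsilon'+\frac{\Gamma}{\sqrt n}\Big(\frac32+\|\zeta\|_p\Big),
$$

where each coordinate of $\zeta$ is $1$-sub-Gaussian given the history before the probe. If $p=\infty$ and $\dim\mathcal V<\infty$, we may take $\varepsilon'=0$.

All designs in the next section are built from probes. They are therefore binary when $\mathcal V$ is monotone.

## 5. Counterfactual Validation

### 5.1. Ground Truth Construction

Suppose that any experiment with budget $q$ has been run in periods $1,\dots,H$. We continue it with $H$ probes to learn what would have happened in those periods under $\mathbf x$. Set $Z_0=Y_0$. For $t=1,\dots,H$, run a probe with targets

$$
r_t=\Phi(Z_{t-1},x_t)-\Phi(Y_{t-1},X_t),\qquad\text{and set}\qquad Z_t=Y_t+\frac\Lambda n\sum_{k=1}^ns_kO_k. \tag{5.1}
$$

Like the semi-recursive estimator of Shirani et al. (2025), this corrects the observed trajectory. Here the correction is measured on the network itself.

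Fix $\delta\in(0,1)$. Let $\ell=H/\delta$ if $p=2$, and $\ell=\log(4NH/\delta)$ if $p=\infty$. With $\Delta_t$ the $p$-norm of the imbalance of probe $t$, define the computable radii

$$
\rho_0=0,\qquad\rho_t=\lambda\rho_{t-1}+L_1\Delta_t+6L^2\Lambda\sqrt{\ell/n}.
$$

**Theorem 5.1 (Certified ground truth).** Let Assumptions 3.1–3.3 hold, and let $\varepsilon\in(0,1)$. There is a constant $C=C(L,q,\mathcal V,H,\varepsilon)$ such that (5.1), run for $T\le C\ell$ periods in total, satisfies

$$
\|Z_t-Y_t(\mathbf x)\|_p\le\rho_t\le\varepsilon\qquad\text{for all }t\le H
$$

with probability at least $1-\delta$. If $p=\infty$ and $\dim\mathcal V<\infty$, then $C=C'(L,q,\mathcal V,H)/\varepsilon^2$.

On this event, the average of $Z_t$ is within $\rho_t$ of $\mathrm{CFE}_t(\mathbf x)$. Moreover, every candidate $\widehat Y_t$, however it was computed, satisfies

$$
\Big|\,\|\widehat Y_t-Y_t(\mathbf x)\|_p-\|\widehat Y_t-Z_t\|_p\Big|\le\rho_t.
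$$

The candidate closest to $Z_t$ therefore has true error within $2\rho_t$ of the best one. For $p=2$, the duration does not depend on $N$. For $p=\infty$, the factor $\log N$ is optimal, and so is $\varepsilon^{-2}$ in finite dimensions.

**Proposition 5.2 (Optimal duration).** Let $\varepsilon\le1/5$. Suppose that, for every system satisfying Assumptions 3.1–3.3, a procedure estimates all first-period outcomes under both $(d,w)\equiv(0,1)$ and $(d,w)\equiv(0,0)$ to within $\varepsilon$, with probability at least $1/2$. Then $T\ge\log(N/4)/(25\varepsilon^2)$.

### 5.2. A Network Bootstrap in Total Variation

In Theorem 5.1, errors can grow by a factor $\lambda$ per step. We can avoid this loss by sampling from the law of the counterfactual panel. If the weights sum to one and their squares also sum to one, then the weighted noise has law exactly $\mathcal N(0,\Sigma)$. The measurement error then supplies the noise that the counterfactual system should have.

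**Algorithm 2 (One bootstrap step).** The inputs are $Z_{t-1}$, $x_t$ and $n\ge2$. Probes use the unit ball of $\mathcal H$ as $\mathcal R$, with $\varepsilon'=0$. Let $R_e=2^{-e}R_0$, where $R_0$ solves $\frac{\Lambda^2}{n}\sum_{e=0}^{n-1}R_e^2=\frac12$.

1. Run two cycles of null plans, each with weight $\gamma_k=1/2$. Set $r_0=\Phi(Z_{t-1},x_t)-\sum_k\gamma_k\Phi_k$.
2. For $e=0,\dots,n-1$, run a probe of $n$ cycles with targets $r^j_e/R_e$, replacing any target outside $\mathcal R$ by zero. Give its cycles the weights
$$
\gamma_k=\frac{R_e\Lambda}{n}\,\tilde s_k,\qquad\tilde s_k=\frac{s_k-\bar s}{\sqrt{1-\bar s^2}},
$$
where $\bar s$ is the mean sign. If $|\bar s|=1$, let $\tilde s$ be a fixed vector with mean zero and mean square one. Set $r_{e+1}=r_e-\sum_k\gamma_k\Phi_k$, summing over this probe.
3. Output $Z_t=\sum_k\gamma_kO_k+\sqrt{R_n}\,G$, summing over all cycles, with an independent $G\sim\mathcal N(0,I)$.

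A panel is generated by $H$ such steps, starting from $Z_0=Y_0$.

**Theorem 5.3 (Counterfactual sampling).** Let Assumptions 3.1–3.3 hold with $p=\infty$, $\dim\mathcal V<\infty$ and $b_t\equiv b$. Fix allocations $\mathbf x^{(1)},\dots,\mathbf x^{(M)}$ of length $H$, not necessarily distinct. After the first $H$ periods, Algorithm 2 produces panels $Z^{(1)},\dots,Z^{(M)}$ in at most

$$
C(L,q,\mathcal V)\,MH\log^2(4NMH/\delta)
$$

further periods. Jointly with the data of the first $H$ periods, these panels are within total variation distance $\delta$ of independent copies of $Y(\mathbf x^{(1)}),\dots,Y(\mathbf x^{(M)})$ that are also independent of those data.

The cost is nearly linear in the horizon, however unstable the dynamics are. The guarantee covers the joint law of all $NH$ outcomes, although for moderate $H$ the matrix $A$ has acted on only polylogarithmically many vectors.

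**Corollary 5.4 (Inference).** Assume the conditions of Theorem 5.3.

(a) For any real statistic $\psi$ of a panel, the range of $\psi$ over $M$ draws under $\mathbf x$ contains $\psi(Y(\mathbf x))$ with probability at least $\frac{M-1}{M+1}-\delta$.

(b) If also $\|A\|_2\le L$ and $\Sigma\preceq L^2I$, then with probability at least $1-2\delta$ a single draw satisfies

$$
\Big|\frac1N\sum_iZ^i_H-\mathrm{CFE}_H(\mathbf x)\Big|\le2L\lambda^H\sqrt{\frac{\log(2/\delta)}{N}}.
$$

## 6. Limits of Validation

We now show that the design cannot be replaced by a better analysis of a conventional experiment. In this section $W$ has no effect, and the TTE compares $D\equiv1$ with $D\equiv0$.

**Theorem 6.1 (Adaptivity and graded doses are necessary).** Fix $q,\eta\in(0,1)$, and let $H=\lceil\log_2\log_2N\rceil+3$. Consider either of the following classes of designs with budget $q$ and duration $T\le N^{1-\eta}$:

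(i) non-adaptive designs, with arbitrary doses;

(ii) binary designs, with arbitrary adaptivity.

There are a constant $L$ and a one-dimensional $\mathcal V$, monotone in case (i), with the following property. For every design in the class and every estimator, some system satisfying the conditions of Corollary 5.4(b) has

$$
\mathbb P\Big(|\mathrm{TTE}_H|\ge1\ \text{ and }\ \widehat{\mathrm{TTE}}\cdot\mathrm{TTE}_H\le0\Big)\ge\frac12-o(1).
$$

The $o(1)$ term is uniform over designs and estimators. The result holds even if everything except $A$ is known.

The proof gives two distributions over networks whose data are asymptotically indistinguishable, with $\mathrm{TTE}_H\ge1$ under one and $\mathrm{TTE}_H\le-1$ under the other. No resampling or cross-validation of these data can tell which forecast is right. This does not contradict the consistency results of Shirani et al. (2025), which concern Gaussian networks and affine responses.

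On the same systems, Corollary 5.4(b) gives error $N^{-1/2}(\log N)^{O(1)}$ in $O(\log^2N\log\log N)$ periods. In case (i), that design is binary and has the same budget, so the exponential gap is due to adaptivity alone.

The hard networks contain a chain of groups. Full treatment sends a signal down the chain at constant strength. Partial treatment sends a signal that is squared at each link and soon falls below the noise. An adaptive design can restore the signal at every link.

## 7. Concluding Remarks

Within the additive model, counterfactual estimates can be validated on an arbitrary unknown network of bounded norm, provided that the experiment responds to outcomes and can steer them.

The results have limits. The network is fixed in time, the responses are bounded, and the noise is Gaussian. The dose must have an effect of known sign and no immediate spillover. Treatment must also rotate among units, which excludes irreversible rollouts. Finally, $\Lambda_0$ comes from a compactness argument and may be very large in the nonparametric model. Our theorems settle how the duration scales with $N$, up to the stated gaps, and we make no claim about performance at a particular population size. Explicit constants and discrete outcomes are natural next questions.

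## References

Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *JASA*, 105.

Agarwal, A., Cen, S., Shah, D., and Yu, C. L. (2022). Network synthetic interventions. arXiv:2210.11355.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39.

Cortez, M., Eichhorn, M., and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika*, 58.

Gleich, A., Laber, E., and Volfovsky, A. (2026). Adaptive policy learning under unknown network interference. arXiv:2605.11191.

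Kandiros, V., Harshaw, C., and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Loomba, S., and Eckles, D. (2026). Off-policy causal estimation in networks. arXiv:2609.02756.

Markovsky, I., and Rapisarda, P. (2008). Data-driven simulation and control. *Int. J. Control*, 81.

Shirani, S., and Bayati, M. (2024). Causal message-passing for experiments with unknown and general network interference. *PNAS*, 121.

Shirani, S., and Bayati, M. (2025). On evolution-based models for experimentation under interference. arXiv:2511.21675.

Shirani, S., Luo, Y., Overman, W., Xiong, R., and Bayati, M. (2025). Can we validate counterfactual estimations in the presence of general network interference? arXiv:2502.01106.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8.

Tan, A., Shirani, S., Nordlund, J., and Bayati, M. (2026). Validating causal message passing against network-aware methods on real experiments. arXiv:2602.04230.

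Wahlberg, B., Barenthin Syberg, M., and Hjalmarsson, H. (2010). Non-parametric methods for $L_2$-gain estimation using iterative experiments. *Automatica*, 46.

Wang, X., Bastani, H., Bastani, O., and Ren, Z. (2026). Learning to target with network interference. arXiv:2605.27794.

Willems, J. C., Rapisarda, P., Markovsky, I., and De Moor, B. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54.

Yu, C. L., Airoldi, E., Borgs, C., and Chayes, J. (2022). Estimating the total treatment effect in randomized experiments with unknown network structure. *PNAS*, 119.

# Appendices

## Organization

Appendix A analyzes the probe, Appendix B proves the results of Section 5, and Appendix C proves Theorem 6.1. Appendix D states the standard facts (D1)–(D4) used along the way.

## A. Analysis of the Probe

### A.1. Proof of Lemma 4.1

Let $f$ be $g^i$ or $h^i$, and put $v_w=\partial_yf(\cdot,w)/\omega\in\mathcal V$. Since $\int\omega=2L$, we have $\|v_w\|^2\le2L^3$. Also $f(y,w)=f(-\infty,w)+\langle v_w,\pi(y)\rangle$. Hence, for $\tau\in[0,L]$,

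$$
f(y,w)+\tau d=f(-\infty,0)+\langle\theta,\Phi(y,x)\rangle,\qquad
\theta=\big(v_0,\;v_1-v_0,\;f(-\infty,1)-f(-\infty,0),\;\tau\big),
$$

and $\|\theta\|\le4L^{3/2}$. Apply this to $g^j$ with $\tau=0$ and to $h^i$ with $\tau=\tau^i$. Substitution into (3.1) gives the representation, with $\|\beta\|_p\le L^2+L$ and operator norm at most $4L^{3/2}(L+1)$. Each response is $L$-Lipschitz, so $F$ is $(L^2+L)$-Lipschitz. ∎

### A.2. Proof of Lemma 4.2

For a probability measure $\nu$ on $\Xi$, write $K_\alpha(\nu)=\int K_\alpha\,d\nu$. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density.

**Step 1: For every $\nu$, the vectors $K_\alpha(\nu)$ span a dense subspace.** Let $v=(v_0,v_1,v_2,v_3)$ be orthogonal to all of them. For $i=0,1$, put $\psi_i(y)=\int_{-\infty}^yv_i\omega$, which is bounded and continuous. Then

$$
\langle v,\Phi(y,x)\rangle=\psi_0(y)+w(\psi_1(y)+v_2)+v_3d.
$$

The plan $(0,\emptyset,1)$ gives $v_3=0$. The plans $(0,E,0)$ show that $\psi_1+v_2$ integrates to zero over every Borel set against a positive density. It therefore vanishes identically. Letting $y\to-\infty$ gives $v_2=0$, and then $v_1=0$.

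The plans $(d,\emptyset,0)$ show that

$$
I(d)=\int(\psi_0*\varphi_\sigma)(m+\tau d)\,d\nu
$$

is constant on $[0,1]$. If $\mathcal V$ is monotone and $v_0\ne0$, then $I$ is strictly monotone. In that case $I(0)=I(1)$ already forces $v_0=0$, so binary plans suffice.

In general, the integrand is entire in $d$ and is bounded by $\sup|\psi_0|\exp(L^4(\operatorname{Im}d)^2/2)$. Thus $I$ is entire, and $I'=0$ on $\mathbb R$. Since $\psi_0'=v_0\omega$ is integrable, Fubini's theorem gives the Fourier transform of $I'$:

$$
0=\int e^{\mathrm izm/\tau}\,e^{-\sigma^2z^2/(2\tau^2)}\,\widehat{\psi_0'}(z/\tau)\,d\nu,\qquad z\in\mathbb R. \tag{A.1}
$$

By Cauchy–Schwarz, $\int|\psi_0'(y)|e^{|y|/(4L)}dy<\infty$, so $\widehat{\psi_0'}$ is analytic in a strip around the real line. If $v_0\ne0$, then $\widehat{\psi_0'}(z)=az^k+O(|z|^{k+1})$ near zero, for some $a\ne0$ and $k\ge0$. Divide (A.1) by $z^k$ and let $z\to0$. Dominated convergence gives $a\int\tau^{-k}d\nu=0$, which is impossible. Hence $v=0$.

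**Step 2: Uniformity.** Fix $m_0<\infty$. The set $\mathcal P=\{\nu:\int|m|\,d\nu\le m_0\}$ is tight and closed, so it is weakly compact. Each $K_\alpha$ is bounded and continuous, because Gaussian laws are continuous in total variation. For fixed plans and coefficients, $\|r-\sum_lc_lK_{\alpha_l}(\nu)\|^2$ is the integral of a bounded continuous function against $\nu\otimes\nu$. This norm is therefore continuous in $\nu$, and it is $1$-Lipschitz in $r$.

By Step 1, the open sets on which these norms are below $\varepsilon'$ cover $\mathcal R\times\mathcal P$. A finite subcover gives plans $\alpha_1,\dots,\alpha_J$ and $\Lambda_0\ge1$ such that

$$
\min_{\sum|c_l|\le\Lambda_0}\Big\|r-\sum_lc_lK_{\alpha_l}(\nu)\Big\|<\varepsilon'\qquad\text{for all }(r,\nu)\in\mathcal R\times\mathcal P. \tag{A.2}
$$

**Step 3: Minimax.** Take $m_0=\max_{r\in\mathcal R}\|r\|/\varepsilon'$. For finitely supported $\nu$, set

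$$
f(c,\nu)=\Big\langle v,r-\sum_lc_lK_{\alpha_l}(\nu)\Big\rangle-\varepsilon'\|v\|\int(1+|m|)\,d\nu.
$$

If $\nu\in\mathcal P$, then (A.2) gives an admissible $c$ with $f\le0$. Otherwise $c=0$ does. By (D2), a single $c$ works for all $\nu$, and point masses give (4.1). The solutions of (4.1) form a compact convex set whose graph in $(r,v)$ is closed, so the least-norm solution is measurable.

**Step 4: Finite dimensions.** Apply (A.2) to the unit ball $\mathbb B$, with accuracy $1/2$ and $m_0=3L^2$. The compact convex set $\mathcal C_\nu=\{\sum_lc_lK_{\alpha_l}(\nu):\sum|c_l|\le\Lambda_0\}$ contains zero and satisfies $\mathbb B\subseteq\mathcal C_\nu+\frac12\mathbb B$. Iterating gives $\mathbb B\subseteq2\mathcal C_\nu$. After enlarging $\Lambda_0$, every $r\in\mathcal R$ is represented exactly for every $\nu\in\mathcal P$. Now repeat Step 3 with $\varepsilon'=0$, over measures supported on $|m|\le3L^2$. ∎

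### A.3. Proof of Proposition 4.3

Let $\mathcal F_{k-1}$ be the history before cycle $k$, whose first period is $t$. The vector $m_k=b_t+F(Y_{t-1},0)$ is $\mathcal F_{k-1}$-measurable and satisfies $\|m_k\|_p\le3L^2$. Since $W_t=0$, we have

$$
Y^j_t=m^j_k+\tau^jD^j_t+\xi^j_t.
$$

The plans of other units do not enter this equation. Using $\mathbb Es_k=0$ and $\mathbb E[s_k(s_kc)_+]=c/2$, we obtain

$$
\mathbb E[\Lambda s_k\Phi^j_k\mid\mathcal F_{k-1}]=\sum_lc^j_lK_{\alpha_l}\big(m^j_k,\Sigma_{jj}^{1/2},\tau^j\big). \tag{A.3}
$$

Fix $j$, and define

$$
V_k=\big(\|S^j_k\|^2+n\Gamma^2\big)^{1/2},\qquad a_k=\langle S^j_{k-1},\,r^j-\Lambda s_k\Phi^j_k\rangle/V_{k-1}.
$$

Then $|a_k|\le\Gamma$. By (4.1) and (A.3), $\mathbb E[a_k\mid\mathcal F_{k-1}]\le\varepsilon'(1+|m^j_k|)$. Concavity of the square root gives $V_k\le V_{k-1}+a_k+\Gamma/(2\sqrt n)$. Summing over $k$ yields

$$
\frac{\|S^j_n\|}{n}\le\frac{\varepsilon'}{n}\sum_k(1+|m^j_k|)+\frac{\Gamma}{\sqrt n}\Big(\frac32+\zeta^j\Big),\qquad
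\zeta^j=\frac{\sum_k(a_k-\mathbb E[a_k\mid\mathcal F_{k-1}])}{\Gamma\sqrt n}.
$$

By (D1), $\zeta^j$ is $1$-sub-Gaussian. Taking the $p$-norm over $j$ proves the bound. If $p=\infty$, then $|m^j_k|\le3L^2$ always, so the finite-dimensional form of Lemma 4.2 applies. ∎

## B. Proofs of the Validation Results

Let $b_{(k)}$ and $\xi_{(k)}$ be the trend and the noise in the second period of cycle $k$. By Lemma 4.1,

$$
O_k=\beta+b_{(k)}+\Theta\Phi_k+\xi_{(k)}. \tag{B.1}
$$

Cycles occupy deterministic periods, and the sequence of signs is independent of the sequence of noise vectors.

### B.1. Proof of Theorem 5.1

Let $\mathcal R$ be the closure of the set of differences of two values of $\Phi$. It is compact, because $\pi$ extends continuously to $[-\infty,\infty]$.

If each coordinate $z^i$ of a random vector is $\varsigma^i$-sub-Gaussian, then

$$
\mathbb P\big(\|z\|_p>\|\varsigma\|_p\sqrt{2\ell}\big)\le\delta/(2H). \tag{B.2}
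$$

This is Markov's inequality for $p=2$ and a union bound for $p=\infty$.

We have $Y_t+\Theta r_t=b_t+F(Z_{t-1},x_t)+\xi_t$. Combining this with (5.1) and (B.1) gives

$$
Z_t-Y_t(\mathbf x)=\big[F(Z_{t-1},x_t)-F(Y_{t-1}(\mathbf x),x_t)\big]-\Theta\frac{S_n}{n}+\frac\Lambda n\sum_ks_k\big(\beta+b_{(k)}+\xi_{(k)}\big).
$$

Coordinate $i$ of the last term is sub-Gaussian with parameter $\Lambda(|\beta^i|+2L)/\sqrt n$. These parameters have $p$-norm at most $4L^2\Lambda/\sqrt n$. By (B.2), with probability at least $1-\delta/2$, the last term has norm at most $6L^2\Lambda\sqrt{\ell/n}$ for every $t$. Lemma 4.1 and induction then give $\|Z_t-Y_t(\mathbf x)\|_p\le\rho_t$.

By Proposition 4.3 and (B.2), with probability at least $1-\delta/2$, every $\Delta_t$ is at most $4L^2\varepsilon'+3\Gamma\sqrt{\ell/n}$. Since $\lambda\ge2$, it follows that

$$
\rho_t\le\lambda^H\Big(4L^2L_1\varepsilon'+(3L_1\Gamma+6L^2\Lambda)\sqrt{\ell/n}\Big).
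$$

Choose $\varepsilon'=\varepsilon/(8L^2L_1\lambda^H)$. This bounds $\Lambda$ and $\Gamma$ independently of $N$. Then take $n$ to be a large enough multiple of $\ell$. The duration is $H+2Hn$. If $p=\infty$ and $\dim\mathcal V<\infty$, take $\varepsilon'=0$, so that $\Lambda$ and $\Gamma$ do not depend on $\varepsilon$. ∎

### B.2. Proof of Proposition 5.2

Take $A=0$, $b_t=0$, $\tau^i=1$, $\Sigma=I$ and $h^i(y,w)=5\varepsilon w\,\mathbb 1\{i=i^*\}$. Estimates with the stated accuracy identify $i^*$. Under any design, the chain rule bounds the Kullback–Leibler divergence from this system to the one with $h=0$ by $25\varepsilon^2T/2$. Fano's inequality (D3) gives $\frac12\log N\le25\varepsilon^2T/2+\log2$. ∎

### B.3. Proof of Theorem 5.3

Below, $c,C>0$ depend only on $(L,q,\mathcal V)$. Consider one call of Algorithm 2, conditionally on the preceding history.

**Step 1: The noise.** The weights of probe $e$ sum to zero, and their squares sum to $R_e^2\Lambda^2/n$. Over the whole call, therefore, $\sum\gamma_k=\sum\gamma_k^2=1$. The weights depend only on the signs, so $\xi^*:=\sum\gamma_k\xi_{(k)}$ has law $\mathcal N(0,\Sigma)$. By (B.1),

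$$
Z_t=b+F(Z_{t-1},x_t)+\xi^*-\Theta r_n+\sqrt{R_n}\,G. \tag{B.3}
$$

**Step 2: The imbalance.** We have $3n/(8\Lambda^2)\le R_0^2\le n/(2\Lambda^2)$. Thus $\|r_0\|_\infty\le2B\le R_0$ for $n\ge C$. Within a probe,

$$
\frac1n\sum_k(\tilde s_k-s_k)^2=2-2\sqrt{1-\bar s^2}\le2\bar s^2.
$$

If $\|r_e\|_\infty\le R_e$, then Proposition 4.3 gives

$$
\frac{\|r_{e+1}\|_\infty}{R_e}\le\frac{\Gamma}{\sqrt n}\Big(\frac32+\|\zeta\|_\infty\Big)+\sqrt2\,\Lambda B|\bar s|.
$$

For $n\ge C$, the right side exceeds $1/2$ with probability at most $(2N+2)e^{-cn}$. Hence $\|r_n\|_\infty\le R_n$, except with probability $n(2N+2)e^{-cn}$.

**Step 3: Total variation.** Define an auxiliary procedure that replaces $\Theta r_n$ in (B.3) by zero whenever $\|r_n\|_\infty>R_n$. It agrees with the actual procedure until this first happens. Its remainder term always has Euclidean norm at most $\sqrt NL_1R_n$.

The remainder may depend on $\xi^*$, but $G$ is independent of both. Condition on both and apply (D3) to $\sqrt{R_n}G$. Deleting the remainder then changes the law of the output by at most $L_1\sqrt{NR_n}$. Next, condition on $G$ and apply (D3) to $\xi^*$. Deleting $\sqrt{R_n}G$ changes the law by at most $L\sqrt{NR_n}$. What remains is the true transition law $\mathcal N(b+F(Z_{t-1},x_t),\Sigma)$.

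By (D4), the total distance over $MH$ calls is at most

$$
MH\Big(n(2N+2)e^{-cn}+(L_1+L)\sqrt{NR_02^{-n}}\Big).
$$

This is at most $\delta$ for $n=\lceil C\log(4NMH/\delta)\rceil$. Each call takes $2n^2+4$ periods. ∎

### B.4. Proof of Corollary 5.4

For a fixed system, $Y(\mathbf x)$ is a function of the data of the first $H$ periods, since those data determine $\xi_1,\dots,\xi_H$. At a cost of $\delta$, we may therefore treat $Y(\mathbf x)$ and the draws as i.i.d. Part (a) follows from exchangeability.

For part (b), write $\xi_t=\Sigma^{1/2}G_t$. By Lemma 4.1 with $p=2$, $\mathrm{CFE}_H(\mathbf x)$ is a Lipschitz function of $(G_1,\dots,G_H)$ in the Euclidean norm, with constant at most $L\lambda^H/\sqrt N$. Apply (D1) to the difference of two independent copies. ∎

## C. Proof of Theorem 6.1

Notation in this appendix is local, and constants depend only on $q$ and $\eta$. Set

$$
a=\lceil2/\eta\rceil,\qquad K=H-2,\qquad q_0=\frac{1+3q}{2+2q},\qquad\kappa=\frac{1-q_0}{2}.
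$$

Then $a\ge2$ and $2q/(1+q)<q_0<1$. For a function $f$, write $\bar f=f*\varphi_1$.

### C.1. Construction

**The response.** For a large constant $c$, let $y_*=c(a-\kappa)$ and $g_0(y)=\min\{1,(y-y_*)_+\}$. In case (i), take $g=g_0$. In case (ii), take $g=g_0+\chi$, where $\chi$ is smooth, supported in $[2,3]$, and chosen so that

$$
\bar g(0)=\bar g(1),\qquad\bar g'(0)=\bar g'(1). \tag{C.1}
$$

These two constraints have kernels $\varphi_1(y-1)-\varphi_1(y)$ and, up to sign, its derivative. The kernels are linearly independent on $[2,3]$, so $\chi$ can be chosen in a fixed two-dimensional space. Gaussian tail bounds show that its coefficients are $O(e^{-c'c^2})$ for some $c'>0$.

Fix $c$ so large that $|g|\le2$, $\bar g(y_*+1)>\bar g(y_*)$, and

$$
2^a(ca)^2|\bar g''(y)|\le\tfrac12\qquad\text{for }y\le caq_0+1, \tag{C.2}
$$

$$
\big|\bar g(cuz+1)-\mathbb 1\{u=a\}\big|\le2^{-a}\frac{\kappa}{4a}\qquad\text{for }u\in\{0,\dots,a\},\ |z-1|\le\frac{\kappa}{2a}. \tag{C.3}
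$$

Gaussian tail bounds again make this possible. For (C.2), note that $caq_0\le y_*-c\kappa$. For (C.3), note that $cuz\ge y_*+c\kappa/2$ if $u=a$, and $cuz\le y_*-c\kappa/2$ otherwise. Finally, let

$$
g_s=\frac{g-\bar g(y_*)}{\bar g(y_*+1)-\bar g(y_*)}.
$$

**The network.** Partition the units into groups $V_0,\dots,V_{K+1}$. Their sizes are $n_0=\lceil(1+q)N/2\rceil$ and $n_k=\lfloor(1-q)N2^{k-K-3}\rfloor$ for $1\le k\le K$, with the remaining units in $V_{K+1}$. For large $N$, we have $n_{K+1}\ge(1-q)N/5$ and $\min_kn_k=\Omega(N/\log N)$.

For $j\in V_1\cup\dots\cup V_K$, draw independent $u_j\sim\mathrm{Binomial}(a,1/2)$ and set $v_j=(-1)^{a-u_j}$. An $a$-th finite difference annihilates polynomials of lower degree, so

$$
\mathbb E[v_ju_j^m]=0,\qquad m=0,\dots,a-1. \tag{C.4}
$$

Define the signals

$$
U_0(t)=\frac1{n_0}\sum_{j\in V_0}g_s(Y^j_t),\qquad U_k(t)=\frac{2^a}{n_k}\sum_{j\in V_k}v_jg(Y^j_t)\quad(1\le k\le K).
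$$

For a sign $\theta$ and a constant $c_1$ chosen below, let

$$
Y^i_t=D^i_t+\xi^i_t+\begin{cases}y_*,&i\in V_0,\\ cu_iU_{k-1}(t-1),&i\in V_k,\ 1\le k\le K,\\ c_1\theta\,U_K(t-1),&i\in V_{K+1},\end{cases}
$$

with $\Sigma=I$. Initialize $V_0$ at a zero of $g_s$ and all other units at $0$, so that every $U_k(0)$ is zero.

This system has the form (3.1). The block of $A$ from $V_{k-1}$ to $V_k$ has entries $O(1/n_{k-1})$, and $n_k/n_{k-1}=O(1)$. Distinct blocks share no rows or columns, so $\|A\|_\infty$ and $\|A\|_2$ are bounded. Also, $g'$ is bounded and has compact support. All the required assumptions therefore hold for a large constant $L$, with $\mathcal V=\operatorname{span}(g'/\omega)$. Probabilities below include the draw of $u$.

### C.2. The Signal Dies under the Experiment

Let $\delta_N=C\log N/\sqrt N$ for a large constant $C$, and extend the design by null treatments up to time $N$. We claim that, with probability $1-o(1)$,

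$$
|U_{K-1}(t)|\le2\delta_N\quad\text{and}\quad|U_K(t)|\le2\delta_N\qquad\text{for all }t\le N. \tag{C.5}
$$

Given $u$, the past and the current doses, the outcomes in a period are independent. By (D1) and a union bound, with probability $1-o(1)$ every $U_k(t)$ is within $\delta_N/2$ of its conditional mean.

For $k=0$, that mean lies in $[0,qN/n_0]$. Indeed, $\bar g_s(y_*)=0$, and $\bar g_s(y_*+d)\in[0,1]$ for every permitted dose $d$. Hence $|U_0(t)|\le q_0$.

For $k\ge1$, suppose that $z=U_{k-1}(t-1)$ satisfies $|z|\le q_0$. By Taylor's theorem and (C.2), the conditional mean of $U_k(t)$ is within $z^2/4$ of

$$
\frac{2^a}{n_k}\sum_{j\in V_k}v_j\,\bar g(D^j_t)+cz\,\frac{2^a}{n_k}\sum_{j\in V_k}u_jv_j\,\bar g'(D^j_t). \tag{C.6}
$$

In case (i), the doses are independent of $u$. In case (ii), the factors $\bar g(D^j_t)$ and $\bar g'(D^j_t)$ are constants, by (C.1). In either case, (C.4), (D1) and a union bound show that, with probability $1-o(1)$, (C.6) has absolute value at most $\delta_N/2$ for all $k$, $t$ and $|z|\le1$. Therefore

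$$
|U_k(t)|\le z^2/4+\delta_N\le\max\{z^2/2,\,2\delta_N\}\le q_0.
$$

Induction on $k$ gives $|U_k(t)|\le\max\{2^{1-2^k},2\delta_N\}$. Since $2^{K-1}\ge\log_2N$, this proves (C.5).

### C.3. The Signal Survives under Full Treatment

Under $D\equiv1$, the signals again concentrate around their conditional means. In particular, $U_0(1)=1+o(1)$. The fraction of $V_k$ with $u_j=a$ is $2^{-a}+o(1)$, uniformly in $k$. All of this holds with probability $1-o(1)$. By (C.3), if $|U_{k-1}(k)-1|\le\kappa/(2a)$, then

$$
|U_k(k+1)-1|\le\frac{\kappa}{4a}+o(1)\le\frac{\kappa}{2a}.
$$

Thus $U_K(H-1)\ge3/4$. Under $D\equiv0$, (C.5) gives $|U_K(H-1)|\le1/4$.

The direct effects and the groups $V_0,\dots,V_K$ contribute at most a constant $C_1$ to $|\mathrm{TTE}_H|$, and $C_1$ does not depend on $c_1$. Taking $c_1=10(C_1+1)/(1-q)$ gives

$$
\mathbb P(\theta\cdot\mathrm{TTE}_H\ge1)=1-o(1). \tag{C.7}
$$

### C.4. The Data Do Not Reveal the Sign

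Replace the input $cU_{K-1}(t-1)$ of group $V_K$ by its truncation $\mu_t$ to $[-2c\delta_N,2c\delta_N]$. By (C.5), this changes the law of the data by $o(1)$ in total variation.

Next consider a *decoupled* model, in which the coefficients $(u_j)_{j\in V_K}$ are drawn independently of the fair signs $(v_j)_{j\in V_K}$. There, $\theta$ enters only through the products $\theta v_j$, so the law of the data does not depend on $\theta$. It remains to show that decoupling changes this law by $o(1)$.

Condition on $\theta$, all the signs $v_j$, and the coefficients of the earlier groups. Then $\mu_t$ is a function of past data. Let

$$
Q=4c^2T\delta_N^2=O(N^{-\eta}\log^2N).
$$

For each $j\in V_K$, append a fictitious observation $Y^j_{T+1}=\mu_{T+1}u_j+\xi^j_{T+1}$, where $\mu_{T+1}^2=Q-\sum_{t\le T}\mu_t^2$ and $D^j_{T+1}=0$. Extra data can only increase the distance.

The design factors cancel from likelihood ratios. The ratio for a vector $u\in\mathbb R^{V_K}$ against $u=0$ is therefore

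$$
\prod_{j\in V_K}\exp\big(u_jS_j-u_j^2Q/2\big),\qquad S_j=\sum_{t\le T+1}\mu_t(Y^j_t-D^j_t).
$$

This ratio has mean one under $u=0$ for every real vector $u$. Hence, under $u=0$, the $S_j$ are i.i.d. $\mathcal N(0,Q)$, even for an adaptive design.

Given the signs, the $u_j$ are independent in both models. The two models thus have densities $\prod_jf_j(S_j)$ and $\prod_jf(S_j)$, where

$$
f_j(s)=\mathbb E\big[e^{u_js-u_j^2Q/2}\mid v_j\big],\qquad f(s)=\mathbb E\big[e^{u_js-u_j^2Q/2}\big]\ge\mathbb P(u_j=0)=2^{-a}.
$$

By (C.4), $\mathbb E[u_j^m\mid v_j]=\mathbb E[u_j^m]$ for $m<a$. For $S\sim\mathcal N(0,Q)$, we have $\mathbb E[e^{uS-u^2Q/2}e^{u'S-u'^2Q/2}]=e^{uu'Q}$. The chi-square divergence in one coordinate is consequently at most

$$
2^a\,\mathbb E\big(f_j(S)-f(S)\big)^2=2^a\sum_{m\ge a}\frac{Q^m}{m!}\big(\mathbb E[u_j^m\mid v_j]-\mathbb E[u_j^m]\big)^2\le2^a\sum_{m\ge a}\frac{(a^2Q)^m}{m!}=O(Q^a).
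$$

By (D3), the total variation distance is $O(\sqrt{NQ^a})$. This is $o(1)$, because $a\eta\ge2$.

The laws of the data under $\theta=1$ and $\theta=-1$ are thus at distance $o(1)$. For a uniform $\theta$, every estimator has $\mathbb P(\theta\cdot\widehat{\mathrm{TTE}}\le0)\ge1/2-o(1)$. Together with (C.7), this proves the stated bound on average over $(u,\theta)$, and hence for some fixed network. ∎

## D. Auxiliary Results

**(D1) Concentration** (Boucheron et al., 2013). A variable $Z$ is $\varsigma$-sub-Gaussian if $\mathbb Ee^{tZ}\le e^{t^2\varsigma^2/2}$ for all real $t$. It then satisfies $\mathbb EZ^2\le\varsigma^2$ and $\mathbb P(|Z|>z)\le2e^{-z^2/(2\varsigma^2)}$. A sum of $n$ conditionally centered adapted variables, each lying in $[-\Gamma,\Gamma]$ before centering, is $\Gamma\sqrt n$-sub-Gaussian. A centered $\varsigma$-Lipschitz function of a standard Gaussian vector is $\varsigma$-sub-Gaussian.

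**(D2) Minimax** (the Kneser–Fan theorem; see Sion, 1958). Let $\mathcal C\subset\mathbb R^J$ be compact and convex, and let $\mathcal P$ be convex. If $f$ is affine in each argument and continuous in the first, then $\min_{\mathcal C}\sup_{\mathcal P}f=\sup_{\mathcal P}\min_{\mathcal C}f$.

**(D3) Divergences.** We have $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, and $\mathrm{KL}$ is additive over products. In particular, the total variation distance between $\mathcal N(z,\Sigma)$ and $\mathcal N(0,\Sigma)$ is at most the Euclidean norm of $\Sigma^{-1/2}z$. If each of $N$ laws has Kullback–Leibler divergence at most $k$ to a common law, then every test identifies the true one with average probability at most $(k+\log2)/\log N$.

**(D4) Sequential coupling.** Suppose that, given any history, each of $k$ successive outputs has a conditional law within total variation distance $\epsilon$ of a prescribed kernel applied to the previous outputs. Then their joint law is within $k\epsilon$ of the law generated by those kernels. This follows by coupling the outputs optimally, one at a time.
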